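\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\trans}{^{\top}}

\title{A Short Proof of the Oracle Inequality\\ for Low-Rank and Autoregressive Graph Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the oracle inequality of Richard, Savalle and Vayatis for predicting a sparse, low-rank evolving graph. Both of its bounds are read off from the gap in one triangle inequality, which we control by reflections. The proof uses no subdifferentials, tangent-space projections or singular value perturbation theory, and it improves the numerical constants. The inequality as printed carries an erroneous factor $1/d$, where $d$ is the number of features, and is false for every $d\geq2$. We prove it with that factor removed, and show that the resulting bound is tight for every $d$.
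\end{abstract}

\section{Introduction}

We consider the task of forecasting the next adjacency matrix $A_{T+1}$ of a weighted graph from its past states $A_0,\dots,A_T$, as one does with purchase networks or gene regulatory networks. \citet{RSVa} proposed a least squares estimator for this task, penalized by the trace norm and the $\ell_1$ norm. Their main result, Proposition~1, bounds its error by the smaller of two quantities: a \emph{fast} bound involving the rank and sparsity of the target, and a \emph{slow} bound involving its norms.

Their proof follows \citet{KLT}, as do the proofs for the static problem \citep{RSVb} and for the later version under restricted eigenvalue conditions \citep{RGV}. It derives the two bounds separately. For the fast one it describes the subdifferential of each norm, invokes monotonicity, and splits both the noise and the error along the singular spaces and supports of the target. The argument by decomposability \citep{NRWY,BLT} is shorter, but it also needs the projections, and in its usual form it loses the constant, giving $\sqrt2$ in place of $(1+\sqrt2)/2$. Here we split neither the noise nor the error along singular spaces, and we obtain the constant $1$.

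The proof has two steps, both given in full in the appendix.
\begin{enumerate}
\item {\bf Optimality.} The error is controlled by the gap $R(\theta_0)+R(\Delta)-R(\theta_0+\Delta)$, where $R$ is the penalty, $\theta_0$ the target and $\theta_0+\Delta$ the estimator. This use of first-order optimality is standard; see \citet{KLT} and \citet[Proposition~3.2]{BLT}. For the Lasso, it is also familiar that one inequality can give both slow and fast rates \citep{DHL}.

\item {\bf Reflections.} For the trace norm and a target of rank $r$, the gap is at most $2\sqrt r$ times the Frobenius norm of the error. This estimate is known. It follows from the singular value inequality of \citet{Mirsky}, which \citet{OH} and \citet{OMFH} used to simplify recovery conditions for constrained trace norm minimization. Theirs is the approach closest to ours; see also \citet{Zhang} for the penalized problem under restricted isometry. We prove the estimate directly, with $r$ steps of the reflection procedure of \citet{Householder}.
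\end{enumerate}
Our contribution is this direct argument, its use for the oracle inequality, and the correction of the statement.

\section{Formulation of the estimation problem}

We keep the notation of \citet{RSVa}. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_0$ counts nonzero entries, and $\|\cdot\|_*$, $\|\cdot\|_{op}$, $\|\cdot\|_F$ are the trace, operator and Frobenius norms. Pairs of matrices carry the Euclidean inner product, with norm $\|\cdot\|_2$.

Matrices $\Omega_1,\dots,\Omega_d\in\RR^{n\times n}$ define the features $\omega(S)=(\langle\Omega_i,S\rangle)_{i\leq d}\in\RR^d$ of a graph $S\in\RR^{n\times n}$. In the model, $\omega(A_{t+1})$ equals $W_0\trans\omega(A_t)$ up to noise, for some $W_0\in\RR^{d\times d}$. Let $\bX_{T-1}$ and $\bX_T$ be the $T\times d$ matrices with rows $\omega(A_t)\trans$, for $0\leq t\leq T-1$ and for $1\leq t\leq T$ respectively. For $\theta=(S,W)$ put
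\[
\Phi(\theta)=\big(\bX_{T-1}W,\ \omega(S)\trans-\omega(A_T)\trans W\big),
\qquad
R(\theta)=\tau\|S\|_*+\gamma\|S\|_1+\kappa\|W\|_1 .
\]
The target $\theta_0=(A_{T+1},W_0)$ is estimated by minimizing
\[
\LL(\theta)=\frac1d\,\|\Phi(\theta)-(\bX_T,0)\|_2^2+R(\theta).
\]

\section{Oracle inequality}

Write the noise as $\xi=(\delta,\epsilon\trans)=(\bX_T,0)-\Phi(\theta_0)$, and set $M=\sum_{i=1}^d\epsilon_i\Omega_i$ and $\Xi=\bX_{T-1}\trans\delta-\omega(A_T)\epsilon\trans$. Expanding the inner product gives
\begin{equation}\label{eq:adjoint}
\langle\xi,\Phi(S,W)\rangle=\langle M,S\rangle+\langle\Xi,W\rangle .
\end{equation}
We measure the complexity of $\theta=(S,W)$ by
\[
C(\theta)=\Big(\tau\sqrt{\rank(S)}+\gamma\sqrt{\|S\|_0}\Big)^2+\frac{\kappa^2}{T}\|W\|_0 .
\]

\begin{proposition}\label{prop:main}
Let $\widehat\theta=(\widehat S,\widehat W)$ minimize $\LL$ over a convex set $\mathcal S\times\mathcal W$ containing $\theta_0$. Assume that
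\begin{enumerate}
\item there is $\mu>0$ such that every difference $(S,W)$ of two points of $\mathcal S\times\mathcal W$ satisfies
\[
\frac1d\|\Phi(S,W)\|_2^2\geq\mu^{-2}\big(\|S\|_F^2+T\|W\|_F^2\big);
\]
\item $\tau\geq\frac{2\alpha}{d}\|M\|_{op}$, $\gamma\geq\frac{2(1-\alpha)}{d}\|M\|_\infty$ and $\kappa\geq\frac2d\|\Xi\|_\infty$, for some $\alpha\in[0,1]$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
\|\widehat S-A_{T+1}\|_F^2+T\|\widehat W-W_0\|_F^2\ \leq\ \mu^2\min\big\{\mu^2C(\theta_0),\ R(\theta_0)\big\}.
\end{equation}
\end{proposition}

\citet{RSVa} assume more: the feasible set is a cone and $\kappa\geq2\|\Xi\|_\infty$. They leave the feasibility of $\theta_0$ implicit and use it in their last step. It cannot be omitted, since the cone $\{0\}$ satisfies hypothesis~1 for every $\mu>0$. Their slow bound is $2\mu^2R(\theta_0)$, twice ours. Their fast bound is printed as
\begin{equation}\label{eq:printed}
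\frac{\mu^4}{d}\Big(\frac{1+\sqrt2}{2}\,\tau\sqrt{\rank(A_{T+1})}+\gamma\sqrt{\|A_{T+1}\|_0}\Big)^2+\frac{\mu^4\kappa^2}{dT}\|W_0\|_0 .
\end{equation}
The factors $1/d$ come from a slip near the end of their proof, where an expression of the form $bx-x^2/d$ is bounded by $b^2/4$ rather than $db^2/4$. Once these factors are deleted, their statement follows from Proposition~\ref{prop:main}. In particular it holds as printed for $d=1$. The next section shows that it holds as printed for no other $d$.

\section{Examples}

The two examples below justify the correction and play no part in the proof. Both satisfy all the original hypotheses. In both, $A_{T+1}$ has one nonzero entry, $\|M\|_{op}=\|M\|_\infty=d$ and $\Xi=0$, so we may take $\alpha=1/2$, $\tau=\gamma=1$ and any $\kappa\geq0$. The squared bracket in \eqref{eq:printed} then equals $\beta=(3+\sqrt2)^2/4<5$.

\subsection{Neither factor $1/d$ can be kept}

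Let $n\geq3$ and $d=T=n^2$, with no constraint on $(S,W)$. Let $E_1,\dots,E_d$ be the standard basis of $\RR^{n\times n}$ and $e_1,\dots,e_d$ that of $\RR^d$. Take
\[
\Omega_i=nE_i,\qquad A_t=nE_{t+1}\ \ (0\leq t<T),\qquad A_T=0,\qquad A_{T+1}=E_1,\qquad W_0=\sum_{i<d}e_ie_{i+1}\trans .
\]
Then $\bX_{T-1}=dI$, $\bX_T=dW_0$, $M=-dE_1$ and $\Xi=0$. Hypothesis~1 is an equality with $\mu=1$, and
\[
\LL(S,W)=\|S\|_F^2+\|S\|_*+\|S\|_1+T\|W-W_0\|_F^2+\kappa\|W\|_1 .
\]
For $0<\kappa\leq2T$ the minimizer is $\widehat S=0$, $\widehat W=(1-\frac{\kappa}{2T})W_0$. With $c=\kappa^2(d-1)/T$, the left side of \eqref{eq:main} equals $1+c/4$. This exceeds the value $(\beta+c)/d$ of \eqref{eq:printed}. It also exceeds $\beta/d+c$ for small $\kappa$, and $\beta+c/d$ for $\kappa=2T$.

\subsection{The corrected bound is tight for every $d$}

Let $d\geq1$, $T=1$, $\kappa=0$ and $m\geq10$. Let $E$ be a standard basis matrix of $\RR^{n\times n}$ and $F=e_1e_1\trans$. Take the cones $\mathcal S=\RR_+E$ and $\mathcal W=\RR_+F$, with $\Omega_1=\sqrt d\,E$ and $\Omega_i=0$ for $i>1$. Set
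\[
A_0=m^2E,\qquad A_1=2mE,\qquad A_2=\Big(5+\frac4{m^2}\Big)E,\qquad W_0=\frac{2(m^2+1)}{m^3}F .
\]
Then $\delta=-\frac2m\sqrt d\,e_1\trans$ and $\epsilon=-\sqrt d\,e_1$, so $M=-dE$ and $\Xi=0$. Since $4m|xy|\leq\frac2m(x^2+m^4y^2)$,
\[
\frac1d\|\Phi(xE,yF)\|_2^2=m^4y^2+(x-2my)^2\geq\Big(1-\frac2m\Big)(x^2+y^2),
\]
and hypothesis~1 holds with $\mu^{-2}=1-2/m$. For $s,w\geq0$ we have $\LL(sE,wF)=(m^2w-2m)^2+(s-2mw)^2+2s$, which is minimized at $s=3-4/m^2$, $w=2(m^2-1)/m^3$. Hence the left side of \eqref{eq:main} is larger than $4$.

For $d\geq2$, the quantity \eqref{eq:printed} is $\beta\mu^4/d<\frac52\cdot\frac{25}{16}<4$, so the printed inequality fails. Our fast bound is $4\mu^4$, which tends to $4$ as $m\to\infty$. Thus, for each $d$, it cannot be multiplied by any constant smaller than $1$.

\section{Discussion}

The proof treats rank and sparsity alike. The $\ell_1$ norm is a maximum of inner products with $\pm1$ matrices, and any such matrix attains the maximum for a given $k$-sparse target after at most $k$ sign changes. The trace norm is a maximum of inner products with orthogonal matrices, and any such matrix attains the maximum for a given target of rank $r$ after at most $r$ reflections. Two questions are left aside here.
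\begin{enumerate}
\item {\it Weaker conditions on $\omega$.} Without constraints on $S$, hypothesis~1 forces $d\geq n^2$. The proof uses it only at $\widehat\theta-\theta_0$. Which natural graph features satisfy it in that direction when $d$ is small?
\item {\it Other penalties.} Step~1 below works for any norm that dominates the noise. For which other structured norms can a maximizer in the dual ball be adjusted as cheaply?
\end{enumerate}

\appendix
\section*{Appendix: Proof of Proposition~\ref{prop:main}}

\section{Preliminary Tools}

If $X=U\Sigma V\trans=\sum_j\sigma_ju_jv_j\trans$ is a full SVD of a square matrix, then $\langle Q,X\rangle=\sum_j\sigma_j\,u_j\trans Qv_j$ for any $Q$. So $\langle Q,X\rangle\leq\|Q\|_{op}\|X\|_*$, with equality for the orthogonal matrix $Q=UV\trans$. We need nothing else about the trace norm.

\begin{lemma}[Gap in the triangle inequality]\label{lem:gap}
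For square matrices $S$ and $D$ of the same size,
\begin{enumerate}
\item $\|S\|_1+\|D\|_1-\|S+D\|_1\leq2\sqrt{\|S\|_0}\;\|D\|_F$,
\item $\|S\|_*+\|D\|_*-\|S+D\|_*\leq2\sqrt{\rank(S)}\;\|D\|_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The entry $(i,j)$ contributes $0$ if $S_{ij}=0$, and at most $2|D_{ij}|$ otherwise. Apply Cauchy--Schwarz.

2. Let $S=\sum_{j=1}^r\sigma_ju_jv_j\trans$ be an SVD with $r=\rank(S)$, and let $Q_0$ be orthogonal with $\langle Q_0,D\rangle=\|D\|_*$. For $j=1,\dots,r$ put $Q_j=H_jQ_{j-1}$, where $H_j$ is the hyperplane reflection exchanging the unit vectors $Q_{j-1}v_j$ and $u_j$, or the identity if they coincide. By induction, $Q_jv_i=u_i$ for all $i\leq j$: when $i<j$, the vector $u_i=Q_{j-1}v_i$ is orthogonal to both exchanged vectors, so $H_j$ fixes it. Hence $\langle Q_r,S\rangle=\|S\|_*$, and
\[
\|S\|_*+\|D\|_*-\|S+D\|_*\leq\langle Q_r,S\rangle+\langle Q_0,D\rangle-\langle Q_r,S+D\rangle=\langle Q_0-Q_r,D\rangle .
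\]
Each $Q_{j-1}-Q_j$ has rank at most one. So $Q_0-Q_r$ has rank at most $r$ and operator norm at most $2$, whence $\|Q_0-Q_r\|_F\leq2\sqrt r$. Apply Cauchy--Schwarz.
\end{proof}

\section{Proof}

Put $\Delta=(\Delta_S,\Delta_W)=\widehat\theta-\theta_0$, and let $\mathcal E=\|\Delta_S\|_F^2+T\|\Delta_W\|_F^2$ be the left side of \eqref{eq:main}.

\paragraph{Step 1.} For $0<t<1$ the point $\widehat\theta-t\Delta=(1-t)\widehat\theta+t\theta_0$ is feasible, and its residual is $(1-t)\Phi(\Delta)-\xi$. By minimality of $\widehat\theta$ and convexity of $R$,
\[
0\leq\frac{\LL(\widehat\theta-t\Delta)-\LL(\widehat\theta)}{t}\leq-\frac{2-t}{d}\|\Phi(\Delta)\|_2^2+\frac2d\langle\xi,\Phi(\Delta)\rangle+R(\theta_0)-R(\widehat\theta).
\]
By \eqref{eq:adjoint} and hypothesis~2,
\[
\langle\xi,\Phi(\Delta)\rangle\leq\alpha\|M\|_{op}\|\Delta_S\|_*+(1-\alpha)\|M\|_\infty\|\Delta_S\|_1+\|\Xi\|_\infty\|\Delta_W\|_1\leq\frac d2R(\Delta).
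\]
Letting $t\to0$ and using hypothesis~1, we get
\begin{equation}\label{eq:gap}
2\mu^{-2}\mathcal E\leq\frac2d\|\Phi(\Delta)\|_2^2\leq R(\theta_0)+R(\Delta)-R(\theta_0+\Delta).
\end{equation}

\paragraph{Step 2.} By the triangle inequality, the right side of \eqref{eq:gap} is at most $2R(\theta_0)$, so $\mathcal E\leq\mu^2R(\theta_0)$. By Lemma~\ref{lem:gap} and Cauchy--Schwarz, it is also at most
\[
2\Big(\tau\sqrt{\rank(A_{T+1})}+\gamma\sqrt{\|A_{T+1}\|_0}\Big)\|\Delta_S\|_F+2\kappa\sqrt{\|W_0\|_0}\,\|\Delta_W\|_F\leq2\sqrt{C(\theta_0)\,\mathcal E},
\]
so $\mathcal E\leq\mu^4C(\theta_0)$. This proves \eqref{eq:main}. \hfill$\square$

\paragraph{Remark.} The appendix of \citet{RSVa} also compares $\widehat\theta$ with an arbitrary feasible $\theta$. The same two steps cover this case, whether or not $\theta_0$ is feasible. Put $P(\theta)=\frac1d\|\Phi(\theta-\theta_0)\|_2^2$, $\Delta=\widehat\theta-\theta$ and $x=\|\Phi(\Delta)\|_2/\sqrt d$. Moving from $\widehat\theta$ towards $\theta$ gives
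\[
P(\widehat\theta)-P(\theta)+x^2=\frac2d\langle\Phi(\widehat\theta-\theta_0),\Phi(\Delta)\rangle\leq R(\theta)+R(\Delta)-R(\theta+\Delta)\leq2\min\big\{\mu x\sqrt{C(\theta)},\,R(\theta)\big\}.
\]
Since $2ax-x^2\leq a^2$, it follows that $P(\widehat\theta)\leq P(\theta)+\min\{\mu^2C(\theta),\,2R(\theta)\}$.

\end{document}
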